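\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\simp}{\mathcal{S}_{d-1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{theo}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\title{Time series on the simplex with a unit root, with an application to the undecidability of species coexistence in large ecosystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relative abundances of species can be described by observation-driven models on the simplex, in which a latent vector of log-ratios follows a linear recursion driven by the last observed composition. We study the unit root case. The model is then a stochastic form of the Lotka--Volterra dynamics, and stationarity means that all the species coexist. For Dirichlet and logistic-normal conditional distributions with constant dispersion, we give sufficient conditions for ergodicity and for convergence to the boundary. Our main result is that no complete criterion can be computed. For every fixed and sufficiently large number of species, no algorithm decides from rational parameters whether a stationary solution exists, even if it is allowed to err on the boundary of the stationarity region. Moreover, this region is not semialgebraic. The same construction shows that permanence of competitive Lotka--Volterra differential equations is undecidable for every sufficiently large number of species.
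\end{abstract}

\section{Introduction}\label{sec:1}

Series of proportions arise whenever a total is shared between several categories, and their sum constraint calls for dedicated models. See \citet{GRG} for a state-space approach and \citet{ZC} for an ARMA type construction. In Ecology the categories are species, and a model serves mainly to describe how the abundance of each one affects the others.

For this purpose, \citet{FT} proposed observation-driven models in which the composition $Y_t$ of $d$ species has a Dirichlet or a logistic-normal conditional distribution. This distribution is located by a vector $\mu_t\in\R^{d-1}$ of log-ratios, with
\begin{equation}\label{intro}
\mu_{t+1}=C+A\,h(Y_t)+B\mu_t,\qquad h(y)=(y_1,\ldots,y_{d-1})'.
\end{equation}
They prove that a unique stationary solution exists when the spectral radius of $B$ is less than one, whatever the interaction matrix $A$. Their method relies on the boundedness of $\mu_t$, which they single out as one of its main restrictions. This restriction has an ecological meaning: the expected share of each species stays above a positive constant, so that no interaction can exclude it.

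Classical population dynamics corresponds to $B=\Id$. Interactions then act on growth rates, and (\ref{intro}) is a stochastic replicator equation, the form taken by the Lotka--Volterra model for relative abundances. Asking for a stationary solution now amounts to asking whether the species coexist. This is a central question of mathematical Ecology, known as permanence for differential equations and as persistence for random models. See \citet{HS} for an overview. \citet{Jansen} gave a sufficient condition in the form of a linear program. \citet{HSch} characterized robust permanence through the signs of invasion rates when the invasion graph is acyclic. For random models, general sufficient conditions are due to \citet{HN} and \citet{BS}, and \citet{HNS} classified the generic behavior of three species. No criterion covering all Lotka--Volterra interactions is known.

In this paper, we show that there is no computable one. For $B=\Id$, constant dispersion and any fixed $d$ above some threshold $d_0$, the existence of a stationary solution is an undecidable property of the rational parameters $(C,A)$. The proof produces a segment of parameters on which the ecosystem runs a program. If the program accepts its input, the process is ergodic. If it rejects, the composition converges to the boundary of the simplex. Both behaviors survive small perturbations of the parameters, so discarding the borderline cases does not remove the obstruction. The same parameters work for Dirichlet noise, for logistic-normal noise, and without noise. We deduce that permanence of competitive Lotka--Volterra equations is undecidable as well.

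Undecidability is known for several other stability problems. \citet{Gam} proved it for random walks in an orthant, where the transition rule can be chosen freely on each face and counters are stored exactly. \citet{BBKT} treated saturated linear systems, and \citet{BK} recently considered signed Hawkes processes. Two results are closer to ours. \citet{AFP} showed that replicator dynamics can simulate Turing machines, which makes reachability from a given state undecidable. \citet{GK} proved that stability of the deterministic Skorokhod problem is undecidable when the starting state is part of the input. Coexistence, however, depends on all initial states, including those that encode no computation, and in our models noise acts at every step. The main work is to control these states with pairwise interactions only. As a by-product, we remove the restriction on the starting state in the theorem of \citet{GK}.

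Our result concerns the worst case. We do not compute $d_0$, and we make no claim about the difficulty of the problem for few species or for typical parameters.

The model and the main results are stated in Section \ref{sec:2}. Section \ref{sec:3} applies them to specific population models, and Section \ref{sec:4} describes the ecosystem behind the main theorem. Section \ref{sec:5} concludes. All the proofs are gathered in Section \ref{sec:6}.

\section{Construction of ergodic processes at the unit root}\label{sec:2}

\subsection{The model and its limit paths}

We write $|\cdot|$ for the supremum norm and the associated operator norm, $e_i$ for the canonical vectors and $\one$ for a vector of ones. Inequalities, minima and positive parts of vectors are taken coordinatewise. Let $\simp$ be the set of vectors of $(0,\infty)^d$ with sum one. Species $d$ is the reference: a vector $\mu\in\R^{d-1}$ is always completed by $\mu_d=0$, and for $1\le i\le d$ we set
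$$\lambda_i(\mu)=\frac{e^{\mu_i}}{\sum_{j=1}^d e^{\mu_j}},\qquad \gamma_i(\mu)=\max_{1\le j\le d}\mu_j-\mu_i .$$
Given probability distributions $\nu_\mu$ on $\simp$, $\mu\in\R^{d-1}$, we consider the model
\begin{equation}\label{model}
\P\left(Y_t\in\cdot\mid \mu_s,Y_{s-1},\ s\le t\right)=\nu_{\mu_t},\qquad \mu_{t+1}=\mu_t+C+A\,h(Y_t).
\end{equation}
Then $(\mu_t)$ is a Markov chain. A stationary solution is a stationary process $((\mu_t,Y_t))_{t\in\Z}$ with values in $\R^{d-1}\times\simp$ satisfying (\ref{model}). We use three assumptions.

\begin{description}
\item[H1] Each $\nu_\mu$ has a Lebesgue density $f_\mu$ on $\simp$, and $(\mu,y)\mapsto f_\mu(y)$ is continuous and positive.
\item[H2] There is a constant $K$ such that $\int y_i\,\nu_\mu(dy)\le Ke^{-\gamma_i(\mu)}$ for all $\mu$ and $i$.
\item[H3] The matrix $A$ is invertible, and $C+Ah(y^*)=0$ for some $y^*\in\simp$.
\end{description}

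By {\bf H2}, a species far below the leading one is almost never observed. This suggests the following description of the chain at large scales. A \emph{limit path} is a function
$$\mu(t)=\mu(0)+Ct+Ah(N(t)),\qquad t\ge0,$$
where $N:\R_+\to\R_+^d$ is nondecreasing, $\sum_iN_i(t)=t$, and each $N_i$ is constant on every interval on which $\gamma_i(\mu(\cdot))>0$. Several limit paths may start from the same point.

We call $(C,A)$ \emph{contracting} if there is $T$ such that every limit path with $|\mu(0)|\le1$ satisfies $|\mu(t)|\le1/2$ for some $t\le T$. We call it \emph{expanding} if there are $\mu^*\in\R^{d-1}$, $\eps>0$ and $T$ with the following property: for every limit path with $|\mu(0)-\mu^*|\le\eps$, one can find $t\le T$ and $c\ge2$ such that
$$|\mu(t)-c\mu^*|\le\eps\qquad\text{and}\qquad\inf_{s\le t}|\mu(s)|\ge\eps.$$

\begin{theo}\label{theo:fluid}
Suppose that {\bf H1-H3} hold.
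\begin{enumerate}
\item If $(C,A)$ is contracting, then (\ref{model}) has a stationary solution, which is unique in distribution and ergodic. From any initial value, $\mu_t$ converges to its stationary distribution in total variation.
\item If $(C,A)$ is expanding, then $\min_i\lambda_i(\mu_t)\to0$ almost surely from any initial value, and (\ref{model}) has no stationary solution.
\end{enumerate}
In each case, the conclusion holds for all parameters in some neighborhood of $(C,A)$.
\end{theo}

\paragraph{Notes}
\begin{enumerate}
\item For a stationary solution, $(\mu_t-\mu_0)/t$ is bounded and tends to $0$ in probability, so that $C+A\,\E h(Y_0)=0$. When $A$ is invertible, {\bf H3} is therefore necessary for stationarity.
\item Theorem \ref{theo:fluid} adapts the fluid limit method of \citet{DW}, \citet{Dai} and \citet{Meyn}. Limit paths are a form of best-reply dynamics, whose link with the replicator equation is studied in \citet{HSV}.
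\end{enumerate}

\subsection{Undecidability of stationarity}

Let $(\varphi_p)_{p\ge0}$ be a standard enumeration of the partial computable functions, and set
$$E_+=\{p:\varphi_p(p)=0\},\qquad E_-=\{p:\varphi_p(p)=1\}.$$
It is classical that no algorithm which always terminates can answer $1$ on $E_+$ and $0$ on $E_-$. Indeed, if $\varphi_q$ did so with values in $\{0,1\}$, either value of $\varphi_q(q)$ would give a contradiction. In particular, both sets are infinite. Our main result is the following.

\begin{theo}\label{theo:main}
There is an integer $d_0$ such that for every $d\ge d_0$, one can find a rational vector $C$ and rational matrices $A_0,A_1$ with the following properties.
\begin{enumerate}
\item For every $\tau\in[0,1]$, the pair $(C,A_0+\tau A_1)$ satisfies {\bf H3}.
\item The pair $(C,A_0+2^{-p}A_1)$ is contracting if $p\in E_+$ and expanding if $p\in E_-$.
\end{enumerate}
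\end{theo}

\begin{cor}\label{cor:main}
Fix $d\ge d_0$ and a family $(\nu_\mu)$ satisfying {\bf H1-H2}. Let $\mathcal R$ be the set of pairs $(C,A)$ for which (\ref{model}) has a stationary solution.
\begin{enumerate}
\item No algorithm decides whether a rational pair belongs to $\mathcal R$. More precisely, any algorithm that terminates on all rational pairs gives a wrong answer at some pair which is not on the boundary of $\mathcal R$.
\item The set $\mathcal R$ is not semialgebraic, that is, it is not a finite Boolean combination of polynomial inequalities.
\end{enumerate}
\end{cor}

\paragraph{Note.} The equilibria of the subcommunities, and the rates at which missing species invade them, are rational functions of $(C,A)$. By the second point, no finite list of polynomial conditions on these quantities characterizes coexistence when $d\ge d_0$.

\section{Examples of population models}\label{sec:3}

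\subsection{Dirichlet and logistic-normal models}

The two families below give the observation-driven models of \citet{FT} with $B=\Id$ and constant dispersion.

\begin{prop}\label{prop:ex}
Assumptions {\bf H1-H2} hold in the following cases.
\begin{enumerate}
\item $\nu_\mu$ is the Dirichlet distribution with parameter $\phi\lambda(\mu)$, for a fixed $\phi>0$.
\item $\nu_\mu$ is the distribution of $\lambda(\mu+\epsilon)$, where $\epsilon$ is a centered Gaussian vector with a fixed invertible covariance matrix.
\end{enumerate}
\end{prop}

Corollary \ref{cor:main} thus applies to both models, for every value of the dispersion. It does not rule out simple sufficient conditions. The next one uses the classical Lyapunov function of best-reply dynamics, see \citet{HSand}, and puts no limit on the strength of the interactions.

\begin{prop}\label{prop:neg}
If {\bf H3} holds and $A+A'$ is negative definite, then $(C,A)$ is contracting.
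\end{prop}

\subsection{Lotka--Volterra equations}

Consider the competitive system
\begin{equation}\label{LV}
\dot z_i=z_i\Big(1-\sum_{j=1}^dM_{ij}z_j\Big),\qquad 1\le i\le d,
\end{equation}
where all the $M_{ij}$ are positive. It is called \emph{permanent} if some compact subset of $(0,\infty)^d$ contains every positive solution from some time on.

\begin{theo}\label{theo:LV}
Fix $d\ge d_0$. No algorithm decides, from a matrix $M$ with positive rational entries, whether (\ref{LV}) is permanent. More precisely, both points of Corollary \ref{cor:main} hold for the set of positive matrices $M$ for which (\ref{LV}) is permanent.
\end{theo}

\section{An ecosystem that runs a program}\label{sec:4}

\subsection{Reflected paths}

We change variables by setting
\begin{equation}\label{change}
x=-\mu,\qquad b=-C,\qquad R=b\one'-A .
\end{equation}
A limit path then satisfies $\dot x=b\dot N_d+R\,h(\dot N)$. A \emph{reflected path}, or solution of the Skorokhod problem, is a pair $(x,\ell)$ of Lipschitz functions on $\R_+$ such that
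\begin{equation}\label{skor}
x(t)=x(0)+bt+R\ell(t)\ge0,\qquad \ell(0)=0,\qquad \dot\ell\ge0,\qquad x_i\dot\ell_i=0\ \text{ a.e.}
\end{equation}
Here $x_i$ measures the rarity of species $i$ and $\dot\ell_i$ its abundance relative to the reference species. The set of reflected paths is invariant under time shifts and under the scalings $x\mapsto cx(\cdot/c)$, $c>0$. Define
$$c(R)=\min\Big\{\max_{i:\,y_i>0}(Ry)_i\ :\ y\ge0,\ \textstyle\sum_iy_i=1\Big\}.$$
The minimum is attained by lower semicontinuity, and $c(R)$ is a Lipschitz function of $R$.

\begin{lem}\label{lem:reflect}
Suppose that $c(R)>0$. For every limit path, $x=-\mu$ enters the nonnegative orthant by time $\max_{j\le d}\mu_j(0)/c(R)$. From then on it is a reflected path, run at a speed between $c(R)/(c(R)+|b|)$ and $1$. Moreover, every reflected path satisfies $\sum_i\dot\ell_i\le|b|/c(R)$.
\end{lem}

\subsection{A recursion that only decreases}

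The cumulated abundances $\ell_i$ are monotone, so we first put the computation in a monotone form.

\begin{lem}\label{lem:min}
There exist a finite set $J$, a rational matrix $H$ with rows indexed by $J\cup\{+,-\}$ and columns indexed by $J$, and an affine map $\tau\mapsto u^0(\tau)\in\R^{J\cup\{+,-\}}$ with rational coefficients, with the following properties. We have $|H|\le1/4$, $u^0_\pm=0$ and $0\le u^0\le\one/16$ for $\tau\in[0,1]$. For $\tau=2^{-p}$, the sequence
\begin{equation}\label{minrec}
u^{n+1}=\min\left(u^n,Hu^n_J\right)
\end{equation}
satisfies $0\le u^n_j\le8^{-n}/16$ for $j\in J$, and $u^n_\pm$ converges to a limit $-s_\pm\in[-1,0]$. Finally, $s_+>0$ if and only if $p\in E_+$, and $s_->0$ if and only if $p\in E_-$.
\end{lem}

\subsection{The ecosystem and its interpretation}\label{sec:eco}

Besides the reference species, the ecosystem has three groups. We write $x=(X,Z,\xi)$ and, accordingly, $\ell=(L,I,P)$. The vectors $X$ and $Z$ are in $\R^3$, with indices taken modulo $3$, and we set $(S_\beta y)_i=y_i+\beta y_{i+1}$. The species of the third group are called registers. There are main registers, indexed by $J\cup\{+,-\}$, and copies, indexed by $J$. For a vector $r=(r^{(1)},r^{(2)})$ split in this way, let
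$$Wr=\left(2Hr^{(2)},\tfrac12r^{(1)}_J\right),\qquad GZ=\big((2Z_1+Z_2)\one,\ (2Z_2+Z_3)\one\big),\qquad r^0=\left(u^0,\tfrac12u^0_J\right).$$
Note that $|W|\le1/2$. For $\delta,\eta\ge0$, the dynamics is
\begin{align}
\dot X&=-\one+S_2\dot L+\eta\,(\dot P_--\dot P_+)\,e_3,\label{slow}\\
\dot Z&=\delta\dot L_1e_2-(\dot L_2+\dot L_3)\one+S_{3/2}\dot I,\label{fast}\\
\dot\xi&=G\dot Z+(\Id-W)\big(\dot P-\delta\dot L_1r^0-\dot L_3\one\big).\label{reg}
\end{align}
Substituting (\ref{fast}) into (\ref{reg}) gives a system $\dot x=b+R\dot\ell$ with $b=(-\one,0,0)$. The matrix $R$ is affine in $\tau$, which enters only through $r^0$. When $\eta=0$, it is block triangular with diagonal blocks $S_2$, $S_{3/2}$ and $\Id-W$.

The groups $X$ and $Z$ are cyclic competitions of the type of \citet{ML}. In the Skorokhod problem, such spirals go back to \citet{BE}. The cycle $X$ neither grows nor shrinks by itself, and its three phases act as seasons. The first season loads the input. During the second one, $Z$ spirals down to $0$ in finite time, and each of its infinitely many turns makes the registers perform one step of (\ref{minrec}). Accelerating a computation in this way is an idea of \citet{AM}. The outputs $s_\pm$ shorten or lengthen this season. The third season erases the registers, whatever they contain. Each revolution therefore restarts the same program, and its answer decides whether the oscillations of $X$ are damped or amplified.

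Let $x^*=(e_2,0,0)$. The next result makes this description precise.

\begin{prop}\label{prop:eco}
There are positive rational numbers $\delta,\eta$ and a time $T_1$ with the following properties. For all $\tau\in[0,1]$, we have $c(R)>0$, $R$ is invertible and $R^{-1}b$ has negative coordinates. For $\tau=2^{-p}$, reflected paths behave as follows.
\begin{enumerate}
\item Every path with $|x(0)|\le2$ satisfies, at some time $t\le T_1$, either $|x(t)|\le1/2$ or $x(t)=cx^*$ with $0<c\le5$. If $|x(0)-x^*|\le1/8$, the second alternative holds with $c\ge1/2$, and $|x|\ge1/6$ on $[0,t]$.
\item Every path starting from $x^*$ reaches $\chi x^*$ by time $4$, with $|x|\ge1/5$ until then, where
$$\chi=1+3\delta\eta\,(s_--s_+).$$
\end{enumerate}
\end{prop}

\paragraph{Note.} The condition $c(R)>0$ is equivalent to the completely-$\mathcal S$ condition, under which solutions of the Skorokhod problem with constant drift exist and are Lipschitz \citep{BE}. By Proposition \ref{prop:eco}, all of them tend to $0$ when $p\in E_+$, and those starting from $x^*$ are unbounded when $p\in E_-$. Stability of the Skorokhod problem from all initial states is thus undecidable in a fixed dimension.

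\section{Conclusion}\label{sec:5}

Below the unit root, stationarity of the models (\ref{intro}) requires no condition on the interactions. At $B=\Id$, with constant dispersion and enough species, it cannot be decided from them. The same is true of permanence for competitive Lotka--Volterra equations. A computable characterization of coexistence must therefore restrict the number of species or the structure of the interactions, or leave some parameters unclassified.

Several questions remain. We do not know the smallest number of species for which the problem is undecidable, or for which the stationarity region fails to be semialgebraic. We also do not know whether Lebesgue almost every pair satisfying {\bf H3} lies in the interior of this region or of its complement. Finally, our proof does not determine what happens when the program gives no answer, since $\chi=1$ in that case.

\section{Proofs of the results}\label{sec:6}

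Statements about derivatives hold almost everywhere. We use two facts about a nonnegative Lipschitz function. Its derivative vanishes almost everywhere on its zero set. If its derivative is nonpositive wherever the function is positive, the function is nonincreasing. In particular, $\dot\ell_i>0$ implies $x_i=\dot x_i=0$ along a reflected path.

\subsection{Proof of Theorem \ref{theo:fluid}}

The following lemma also covers the replicator equation
\begin{equation}\label{repl}
\dot\mu_t=C+Ah(\lambda(\mu_t)),\qquad t\in\R_+ .
\end{equation}

\begin{lem}\label{lem:approx}
Assume {\bf H2}. Fix $(C,A)$, a compact set $\mathcal K\subset\R^{d-1}$ and $T,\rho>0$. There are a neighborhood $\mathcal N$ of $(C,A)$ and a number $n_0$ with the following property. Run (\ref{model}) with parameters in $\mathcal N$, from $\mu_0\in n\mathcal K$, for a real $n\ge n_0$. With probability at least $1-1/n$, there is a limit path $\mu(\cdot)$ for $(C,A)$ such that
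$$\mu(0)\in\mathcal K,\qquad\sup_{t\le T}\left|\mu_{\lfloor nt\rfloor}/n-\mu(t)\right|\le\rho .$$
The same holds surely for the solution of (\ref{repl}), with $nt$ in place of $\lfloor nt\rfloor$.
\end{lem}

\begin{proof}
Let $\Omega_n$ be the event on which the sum of the $Y_{i,k}$, over all $i$ and all $0\le k<n^2$ such that $\gamma_i(\mu_k)>\sqrt n$, is at most $1$. By {\bf H2} and Markov's inequality, its complement has probability at most $(n^2+1)dKe^{-\sqrt n}$, which is less than $1/n$ for large $n$.

We claim that the approximation holds on $\Omega_n$ for suitable $\mathcal N$ and $n_0$. Otherwise, there are $n\to\infty$, parameters $(C_n,A_n)\to(C,A)$ and trajectories in $\Omega_n$ for which it fails. The functions $N^n(t)=n^{-1}\int_0^{nt}Y_{\lfloor s\rfloor}\,ds$ are $1$-Lipschitz, and
$$\mu_{\lfloor nt\rfloor}/n=\mu_0/n+C_nt+A_nh(N^n(t))+O(1/n).$$
Along a subsequence, $N^n$ and the left-hand side converge locally uniformly to some $N$ and $\mu(\cdot)$, with $\mu(0)\in\mathcal K$. Suppose that $\gamma_i(\mu(\cdot))>0$ on a compact interval. For large $n$, we have $\gamma_i(\mu_{\lfloor nt\rfloor})>\sqrt n$ on this interval, so $N^n_i$ increases there by at most $1/n$. Hence $\mu(\cdot)$ is a limit path, a contradiction. For (\ref{repl}), replace $Y_{\lfloor s\rfloor}$ by $\lambda(\mu_s)$ and use $\lambda_i\le e^{-\gamma_i}$.
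\end{proof}

We turn to the theorem. Assumption {\bf H3} is an open condition, so we may suppose that it holds on $\mathcal N$. The increments $A(h(Y_t)-h(y^*))$ are bounded. By {\bf H1}, they have a conditional density which is positive on a fixed neighborhood of $0$ and jointly continuous there. Chaining small steps, we see that for every ball $\mathcal B$ and every large $k$, the $k$-step transition density is bounded below on $\mathcal B\times\mathcal B$. The chain is thus irreducible and aperiodic, and balls are small sets.

\begin{enumerate}
\item Apply Lemma \ref{lem:approx} to the unit ball, with $\rho=1/8$. Suppose that $|\mu_0|=n\ge n_0$. Let $\sigma$ be the minimum of $\lceil nT\rceil$ and of the first time at which $|\mu_k|\le5n/8$. Then $|\mu_\sigma|\le5n/8$ with probability at least $1-1/n$, and $|\mu_\sigma|=O(n)$ in any case. After increasing $n_0\geq1$, we get
$$\E|\mu_\sigma|\le\tfrac34|\mu_0|,\qquad\sigma\le(T+1)|\mu_0|.$$
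Repeat this step until the chain is in the ball $\mathcal B$ of radius $n_0$. The expected duration of step $j\ge0$ is at most $(T+1)(3/4)^j|\mu_0|$, so the expected hitting time of $\mathcal B$ is at most $4(T+1)|\mu_0|$. The expected return time to the small set $\mathcal B$ is therefore finite everywhere and bounded on $\mathcal B$. An irreducible aperiodic chain with this property is positive Harris recurrent and converges in total variation \citep[Proposition 9.1.7 and Theorem 13.0.1]{MT}. Since $Y_t$ is a function of $\mu_{t+1}-\mu_t$, the first point follows.

\item Apply Lemma \ref{lem:approx} to $\mathcal K=\{\mu:|\mu-\mu^*|\le\eps\}$, with $\rho=\eps/2$ and $n_0\ge4$. Let $\mathcal D_n=\bigcup_{n'\ge n}n'\mathcal K$. Note that $(\eps+\rho)/c\le\eps$ for $c\ge2$. From any point of $\mathcal D_n$, $n\ge n_0$, the chain thus reaches $\mathcal D_{2n}$ while keeping a norm at least $\eps n/2$, with probability at least $1-1/n$. Use this for $n=2^jn_0$, $j\ge0$. From any point of $\mathcal D_{n_0}$, we obtain $|\mu_t|\to\infty$ with probability at least $1-2/n_0$.

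Since $\mathcal D_{n_0}$ contains a ball, the probability of $\{|\mu_t|\to\infty\}$ is bounded below on every compact set of initial values. By L\'evy's zero-one law, this event occurs almost surely on the event that some compact set is visited infinitely often. The latter event is therefore null. So $|\mu_t|\to\infty$ almost surely, which means that $\min_i\lambda_i(\mu_t)\to0$ and excludes stationarity.\qed
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:reflect}}

Let $y=\dot N$ and $m=\min_{j\le d}x_j\le0$, where $x_d=0$. If $y_i>0$, then $x_i=m$ and $\dot x_i=\dot m$. When $m<0$ we have $y_d=0$, so $\dot x=Rh(y)$ and $\dot m\ge c(R)$. Hence $m$ reaches $0$ by time $|m(0)|/c(R)$ and stays there. From then on, $(Rh(y))_i=-b_iy_d$ for each $i<d$ with $y_i>0$. This gives $c(R)(1-y_d)\le|b|y_d$, that is $y_d\ge c(R)/(c(R)+|b|)$. Taking $N_d$ as the new time yields (\ref{skor}). Similarly, along a reflected path, $(R\dot\ell)_i=-b_i$ whenever $\dot\ell_i>0$, which gives the last bound.\qed

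\subsection{Proof of Lemma \ref{lem:min}}

A counter machine has finitely many states and finitely many counters with nonnegative integer values $c_i$. Each nonterminal state $q$ acts on one counter $i(q)$. An \emph{increment} adds one to it and moves to a prescribed state. A \emph{test} moves to one prescribed state if the counter is zero, and otherwise subtracts one and moves to another. Such machines compute all partial computable functions \citep[Chapter 11]{Minsky}. We fix one with two absorbing terminal states $q_\pm$ which, started with $p$ in its first counter and $0$ in the others, reaches $q_+$ exactly when $p\in E_+$ and $q_-$ exactly when $p\in E_-$. We may assume that its initial state increments an otherwise unused counter.

We first write the machine as a piecewise linear recursion, in the spirit of \citet{SS}. Let $\pi_q$ be the indicator of the current state being $q$, and let $\alpha_i=2^{-c_i}$. For nonterminal states and for tests respectively, set
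$$\kappa_q=(\pi_q+\alpha_{i(q)}-1)^+=\pi_q\alpha_{i(q)},\qquad \zeta_q=(\pi_q+2\alpha_{i(q)}-2)^+ .$$
Thus $\zeta_q$ indicates that the current state is $q$ and that its counter is zero. The next value of $\alpha_i$ is
$$\alpha_i-\frac12\sum_{\text{increments }q,\ i(q)=i}\kappa_q+\sum_{\text{tests }q,\ i(q)=i}(\kappa_q-\zeta_q),$$
and the next value of each $\pi_{q'}$ is a sum of terms $\pi_q$, $\zeta_q$ and $\pi_q-\zeta_q$. The vector $w^k=(\pi,\alpha,\kappa,\zeta)\in[0,1]^m$ after $k$ steps therefore satisfies $w^{k+1}=(Uw^k+U_0)^+$, with $U$ and $U_0$ rational. The only coordinate of $w^0$ that depends on $p$ is $\alpha_1=2^{-p}$, which we replace by $\tau$. With $\bar w^k=2\cdot\one-w^k\in[1,2]^m$ and $U_1=2\cdot\one-2U\one-U_0$, we have
$$\bar w^{k+1}=\min\left(2\cdot\one,\ U\bar w^k+U_1\right).$$

Now let $J$ index the vectors $v=(v_1,v_2,v_3,v_4)\in\R\times\R\times\R^m\times\R^m$. Consider the linear forms $\iota_0=(2v_1-v_2)/3$ and $\iota_1=(2v_2-v_1)/3$. For a rational $\theta\in(0,1/8]$, define
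\begin{align*}
(\widehat Hv)_J&=\big(v_2,\ v_1,\ Uv_4+\iota_1U_1+\iota_0(2\theta\one-U\one),\ v_3+\iota_1(1-2\theta)\one\big),\\
(\widehat Hv)_\pm&=(v_4)_{q_\pm}-\iota_0-2\iota_1,
\end{align*}
where the subscript $q_\pm$ refers to the coordinate of $\pi_{q_\pm}$. Set
$$v^{2k}=(2,1,\bar w^k,\one),\qquad v^{2k+1}=(1,2,2\theta\one,\bar w^k).$$
The pair $(\iota_0,\iota_1)$ equals $(1,0)$ at even times and $(0,1)$ at odd times. It follows that
$$(\widehat Hv^{2k})_J=v^{2k+1},\qquad(\widehat Hv^{2k+1})_J=(2,1,U\bar w^k+U_1,\one).$$
Every coordinate of $v^n/\theta$ is at least $8$, except that the third block equals $2\cdot\one$ at odd times. Hence $v^{n+1}=\min(v^n/\theta,(\widehat Hv^n)_J)$ for all $n$. Moreover, $(\widehat Hv^{2k})_\pm=0$ and $(\widehat Hv^{2k+1})_\pm=-w^k_{q_\pm}$.

The norm of $\widehat H$ is bounded uniformly in $\theta$. Choose $\theta$ so that $H=\theta\widehat H$ has norm at most $1/4$, and take $u^0_J=v^0/32$ and $u^0_\pm=0$. Then (\ref{minrec}) gives $u^n_J=\theta^nv^n/32$ and $s_\pm=\max_k\theta^{2k+2}w^k_{q_\pm}/32$. All the claims follow.\qed

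\subsection{Proof of Proposition \ref{prop:eco}}

We first describe the two cycles.

\begin{lem}\label{lem:cycle}
Let $\beta>1$. Let $X\ge0$ and $L$ be Lipschitz functions with values in $\R^3$, such that $\dot X=-a(t)+S_\beta\dot L$, $\dot L\ge0$ and $X_i\dot L_i=0$.
\begin{enumerate}
\item If $a(t)=\bar a(t)\one$ with $\bar a\ge0$, then $\sum_i\dot X_i\le(\beta-2)\bar a$ whenever $X\ne0$.
\item Suppose that $a_i>0$ and $\beta a_i>a_{i-1}$ for all $i$. If $X_i=0<X_{i+1}$ at some time, then until $X_{i+1}$ vanishes we have
$$X_i=0,\qquad\dot L=a_ie_i,\qquad\dot X_{i+1}=-a_{i+1},\qquad\dot X_{i-1}=\beta a_i-a_{i-1}.$$
\end{enumerate}
\end{lem}

We call this regime \emph{phase $i$}. At its end, $X$ is a positive multiple of $e_{i+2}$ and phase $i+1$ begins. Every nonzero point on the boundary of the orthant starts some phase, and $\dot X=-a$ in the interior.

\begin{proof}
If $\dot L_i>0$, then $\dot L_i+\beta\dot L_{i+1}=\bar a$. When $X\ne0$, at most two of the $\dot L_i$ are positive. If $\dot L_i$ and $\dot L_{i+1}$ both were, we would get $\dot L_{i+1}=\bar a$ and $\dot L_i=(1-\beta)\bar a\le0$. So $\sum_i\dot L_i\le\bar a$, and $\sum_i\dot X_i\le-3\bar a+(1+\beta)\bar a$.

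For the second point, $\dot L_{i+1}=0$ while $X_{i+1}>0$. Thus $\dot X_i=-a_i+\dot L_i$ is negative wherever $X_i>0$, so $X_i$ stays at $0$ and $\dot L_i=a_i$. Next, $\dot X_{i-1}\ge\beta a_i-a_{i-1}>0$, which forces $\dot L_{i-1}=0$. The formulas follow.
\end{proof}

The next lemma is the erasing mechanism.

\begin{lem}\label{lem:erase}
Consider a reflected path of (\ref{slow})--(\ref{reg}) on an interval where $\delta\dot L_1=0$. Then $\sum_i\dot Z_i\le-(\dot L_2+\dot L_3)/2$ whenever $Z\ne0$. If moreover $Z=0$ on the interval, then $\dot\xi_j\le-\dot L_3/2$ whenever $\xi_j>0$.
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{lem:cycle} with $\beta=3/2$. For the second, $\dot\xi=v-Wv$ with $v=\dot P-\dot L_3\one$. We have $v_j=-\dot L_3$ if $\xi_j>0$, and $v_j=(Wv)_j$ if $\xi_j=0$. Since $|W|\le1/2$, this gives $|v|\le\dot L_3$, and the claim follows.
\end{proof}

The content of the registers is the vector $r=(\Id-W)^{-1}(GZ-\xi)$. By (\ref{reg}),
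\begin{equation}\label{content}
\xi=GZ+Wr-r,\qquad\dot r=\delta\dot L_1r^0+\dot L_3\one-\dot P.
\end{equation}

\begin{lem}\label{lem:run}
Let $\tau=2^{-p}$. Consider a reflected path with $Z(0)=e_2$ and $r(0)=r^0$, on an interval starting at $0$ on which $\dot L=e_2$. From time $2$ on, we have $Z=0$ and $r_\pm=-s_\pm$, and the other coordinates of $r$ vanish.
\end{lem}

\begin{proof}
By Lemma \ref{lem:cycle}, $Z$ runs through phases of durations $1,1/2,1/4,\ldots$, reaches $0$ at time $2$ and stays there. By (\ref{content}), $r$ is nonincreasing, $r\le GZ+Wr$, and $r_j$ decreases only when its constraint is an equality. These conditions imply
$$r_j(t)=\min\Big(r^0_j,\ \inf_{s\le t}\big(GZ(s)+Wr(s)\big)_j\Big).$$
The right-hand side is a contraction in $r$ for the uniform norm, so there is at most one solution, as in \citet{HR}. It suffices to exhibit one.

Turn $n\ge0$ of $Z$ consists of phases $1,2,3$, with durations $\Delta,\Delta/2,\Delta/4$, where $\Delta=8^{-n}$. Put $g_1=2Z_1+Z_2$ and $g_2=2Z_2+Z_3$. These functions are affine on each phase. The table gives their initial and final values, together with our candidate $r$.
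\begin{center}
\begin{tabular}{c|cc|cc}
phase & $g_1$ & $g_2$ & $r^{(1)}$ & $r^{(2)}$\\ \hline
$1$ & $\Delta\to0$ & $2\Delta\to\Delta/2$ & $\min(u^n,\,g_1\one+Hu^n_J)$ & $u^n_J/2$\\
$2$ & $0\to\Delta/2$ & $\Delta/2\to0$ & $u^{n+1}$ & $\min(u^n_J/2,\,g_2\one+u^{n+1}_J/2)$\\
$3$ & $\Delta/2\to\Delta/8$ & $0\to\Delta/4$ & $u^{n+1}$ & $u^{n+1}_J/2$
\end{tabular}
\end{center}
From time $2$ on, let $r$ be equal to its limit. By (\ref{minrec}) and the bounds $0\le u^n_J\le\Delta\one/16$ and $u^n_\pm\le0$, this function is continuous, Lipschitz and nonincreasing. A coordinate decreases only when its constraint is an equality. It remains to check the constraints
$$r^{(1)}\le g_1\one+2Hr^{(2)},\qquad r^{(2)}\le g_2\one+r^{(1)}_J/2 .$$

During turn $n$, the coordinates $r_\pm$ are nonpositive and the others lie in $[0,\Delta/16]$. Since $Wr$ does not depend on $r_\pm$, we have $r_j-(Wr)_j\le3\Delta/32$ for all $j$. The first constraint thus holds when $g_1\ge\Delta/8$, and the second when $g_2\ge\Delta/8$. The first also holds in phase $1$ by definition, and the second in phases $2$ and $3$. The only case left is the first constraint in phase $2$ with $g_1<\Delta/8$. There $g_2=\Delta/2-g_1>3\Delta/8$, so $r^{(2)}=u^n_J/2$ and $r^{(1)}=u^{n+1}\le2Hr^{(2)}$. After time $2$, the constraints reduce to $r_\pm\le0$.
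\end{proof}

We now prove the proposition in four steps. The constants $\delta$ and $\eta$ are decreased finitely many times, always independently of $\tau\in[0,1]$.

\paragraph{Step 1: uniform bounds.}
Suppose first that $\eta=0$, and let $y\ge0$ be nonzero. In the first block where $y$ does not vanish, choose a largest coordinate $y_i$. The diagonal blocks $S_\beta$ are nonnegative with unit diagonal, and $|W|\le1/2$, so $(Ry)_i\ge y_i/2>0$. Hence $c(R)>0$. The diagonal blocks are also invertible. By compactness, for all small $\eta$ and all $\delta,\tau\in[0,1]$, the matrix $R$ is invertible and $c(R)$ is bounded below by a positive constant. By Lemma \ref{lem:reflect}, there is a constant $\Lambda$ such that $|\dot x|\le\Lambda$ and $|\dot\ell|\le\Lambda$ along all reflected paths of these systems.

Since $r^0_\pm=0$, the right-hand sides of (\ref{slow})--(\ref{reg}) vanish for
$$\dot L=\tfrac13\one,\qquad\dot I=\tfrac4{15}\one-\tfrac\delta3S_{3/2}^{-1}e_2,\qquad\dot P=\tfrac13(\one+\delta r^0).$$
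These rates are the coordinates of $-R^{-1}b$, and they are positive for small $\delta$.

We also require $\eta\Lambda\le1/4$. The second point of Lemma \ref{lem:cycle} then applies to $X$, with $\beta=2$ and
$$a_1=a_2=1,\qquad a_3=1-\eta(\dot P_--\dot P_+)\in[3/4,5/4].$$
From now on, phases are those of $X$.

\paragraph{Step 2: phase $3$ erases.}
There is $\eps_1>0$, depending only on $\Lambda$, with the following property. If phase $3$ starts from $X=De_1$ with $|Z|,|\xi|\le\eps_1D$, then $Z=0$ and $\xi=0$ at its end. Indeed, the phase lasts $D$, with $\dot L_1=0$ and $\dot L_3\ge3/4$. By Lemma \ref{lem:erase}, $Z$ vanishes from time $8\eps_1D$ on. At that time $|\xi|\le(1+8\Lambda)\eps_1D$, and $\xi$ vanishes after a further time $\frac83(1+8\Lambda)\eps_1D$. For small $\eps_1$, the sum of these two times is less than $D$.

\paragraph{Step 3: arbitrary initial states.}
Let $|x(0)|\le2$ and set
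$$\mathcal E=\sum_iX_i(0)-3\min_iX_i(0)\in[0,4].$$
Consider first the system with $\delta=\eta=0$, which does not depend on $\tau$. By Lemma \ref{lem:cycle}, $\sum_iX_i$ decreases to $\mathcal E$ by time $2$ and is constant afterwards. Since $S_2L(t)=t\one+X(t)-X(0)$, we have $L_i(t)=t/3+O(1)$ uniformly over all such paths. By Lemma \ref{lem:erase}, first $Z$ and then $\xi$ reach $0$ in bounded time and stay there. Let $T_0\ge2$ be a time after which both vanish, and let $T_1=T_0+35$.

Put $\rho=\min(1,\eps_1)/8$. For small $\delta$ and $\eta$, every reflected path with $|x(0)|\le2$ satisfies
\begin{equation}\label{close}
\sum_iX_i\ge\mathcal E-\rho\ \text{ on }[0,T_1],\qquad
\Big|\sum_iX_i-\mathcal E\Big|,\ |Z|,\ |\xi|\le\rho\ \text{ on }[T_0,T_1].
\end{equation}
Otherwise, take counterexamples with $(\delta,\eta)\to0$. They are $\Lambda$-Lipschitz, so a subsequence converges locally uniformly. The limit is a reflected path of the system with $\delta=\eta=0$, because the property that $\ell_i$ is constant on the intervals where $x_i>0$ passes to the limit. This contradicts the previous paragraph.

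If $\mathcal E\le1/4$, then (\ref{close}) gives $|x(T_0)|\le1/2$. If $\mathcal E>1/4$, then $\sum_iX_i\in[1/8,5]$ on $[T_0,T_1]$. On this interval, $X$ reaches the boundary of the orthant in less than $7$ time units, and each phase lasts less than $7$. The interval thus contains a complete phase $3$. It starts from $De_1$ with $D\ge1/8$, so Step 2 applies. At its end, $x=cx^*$ with $|c-\mathcal E|\le1/8$.

Finally, if $|x(0)-x^*|\le1/8$, then $\mathcal E\ge X_2(0)-\min_iX_i(0)\ge3/4$. So $c\ge1/2$, and $\sum_iX_i\ge1/2$ on $[0,T_1]$. This proves the first point.

\paragraph{Step 4: one revolution.}
Fix positive rational numbers $\delta,\eta$ satisfying the previous requirements, with $\delta\le\min(2/5,4\eps_1/5)$. Let $x(0)=x^*$, and put $\omega=\delta\eta(s_--s_+)$.

Phase $1$ lasts one time unit, with $\dot L=e_1$. We have $\dot I=0$, because $\dot I_i>0$ would give $\dot Z_i>0$. Then
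$$\dot\xi=\delta(Ge_2+Wr^0-r^0)+(\Id-W)\dot P,$$
and the first term is nonnegative since $Ge_2\ge\one$ and $|r^0|\le1/16$. If $\dot P\ne0$, a largest coordinate $\dot P_j$ would give $\dot\xi_j>0$, which is impossible. So $\dot P=0$, and the phase ends with $X=e_3$, $Z=\delta e_2$ and $r=\delta r^0$.

In phase $2$ we have $\dot L=e_2$, $\dot X_1=1$ and $\dot X_3=-1+\eta(\dot P_--\dot P_+)$. Its duration $D$ lies in $[4/5,4/3]$, so $D\ge2\delta$. By Lemma \ref{lem:run} and scaling, it ends with $Z=0$, $r_\pm=-\delta s_\pm$ and the other coordinates of $r$ equal to $0$. By (\ref{content}), $P_\pm$ has increased by $\delta s_\pm$. Hence $D=1+\omega$, and the phase ends with $X=De_1$ and $|\xi|\le\delta\le\eps_1D$.

Phase $3$ lasts $D$ and, by Step 2, it ends with $Z=0$ and $\xi=0$, so with $r=0$. By (\ref{content}), $P_--P_+$ changes during this phase by $-\delta(s_--s_+)$. Since $\dot X_2=1-2\eta(\dot P_--\dot P_+)$, the final value of $X_2$ is $D+2\omega=\chi$.

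The total duration is $1+2D<4$. In each phase, one coordinate of $X$ decreases from at least $4/5$ at a rate at most $5/4$, while another increases at a rate at least $1/2$. This gives $|X|\ge1/5$ throughout.\qed

\subsection{Proof of Theorem \ref{theo:main}}

Let $d_0-1$ be the dimension of $x$ in Subsection \ref{sec:eco}. For a larger $d$, add main registers with null rows in $H$, no copy and initial content $0$. They behave like outputs that never change, and the proof of Proposition \ref{prop:eco} is unaffected. Set $C=-b$ and $A=b\one'-R$, as in (\ref{change}). Then $A=A_0+\tau A_1$ with rational $A_0,A_1$.

The vector $v=-R^{-1}b$ is positive, so $A=-R(\Id+v\one')$ is invertible. The point $y^*=(v,1)/(1+\one'v)$ satisfies $C+Ah(y^*)=0$. This proves {\bf H3}.

If $p\in E_+$, then $\chi<1$. By Proposition \ref{prop:eco} and scaling, there is $T_2$ such that every reflected path with $|x(0)|\le2$ enters the ball of radius $1/2$ by time $T_2$. By scaling again, every reflected path divides its norm by $4$ within a time proportional to this norm. By Lemma \ref{lem:reflect}, a limit path starting in the unit ball becomes, after a bounded time and at a bounded position, a reflected path run at a speed bounded below. So $(C,A)$ is contracting.

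If $p\in E_-$, then $\chi>1$. Take $\mu^*=-x^*$ and a small $\eps\le1/10$. By Lemma \ref{lem:reflect}, for a limit path starting within $\eps$ of $\mu^*$, the function $x=-\mu$ enters the orthant in time $O(\eps)$ and stays within $1/8$ of $x^*$ until then. By Proposition \ref{prop:eco}, it next reaches $cx^*$ with $1/2\le c\le5$, and then $\chi^kcx^*$ for $k=1,2,\ldots$, with a norm never below $1/10$. The factor $\chi^kc$ exceeds $2$ within a bounded time. So $(C,A)$ is expanding.\qed

\subsection{Proof of Corollary \ref{cor:main}}

By Theorems \ref{theo:fluid} and \ref{theo:main}, the pair $(C,A_0+2^{-p}A_1)$ is interior to $\mathcal R$ if $p\in E_+$, and interior to its complement if $p\in E_-$. It is computable from $p$, because $C,A_0,A_1$ are fixed. An algorithm which always terminates and is correct off the boundary of $\mathcal R$ would separate $E_+$ from $E_-$, which is impossible.

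If $\mathcal R$ were semialgebraic, the set of $\tau$ with $(C,A_0+\tau A_1)\in\mathcal R$ would be a finite union of intervals. It would then contain all small positive $\tau$ or none of them. This is impossible since $E_+$ and $E_-$ are both infinite.\qed

\subsection{Proof of Propositions \ref{prop:ex} and \ref{prop:neg}}

Assumption {\bf H1} is clear from the two densities. The Dirichlet distribution has mean $\lambda(\mu)$, and $\lambda_i\le e^{-\gamma_i}$. In the logistic-normal case, choose $j$ with $\gamma_j(\mu)=0$ and set $\epsilon_d=0$. Then $Y_i\le Y_i/Y_j=\exp(-\gamma_i(\mu)+\epsilon_i-\epsilon_j)$. This gives {\bf H2} in both cases.

For Proposition \ref{prop:neg}, the function $V(\mu)=\sum_iy_i^*\gamma_i(\mu)=\max_j\mu_j-h(y^*)'\mu$ is bounded above and below by positive multiples of $|\mu|$. Along a limit path, with $y=\dot N$, the derivative of $\max_j\mu_j$ is $h(y)'\dot\mu$, and $\dot\mu=Ah(y-y^*)$. Hence $\dot V=h(y-y^*)'A\,h(y-y^*)$. When $\mu\ne0$, some coordinate of $y$ vanishes, so $\dot V$ is at most a fixed negative constant.\qed

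\subsection{Proof of Theorem \ref{theo:LV}}

For a positive solution of (\ref{LV}), let $\Sigma=\sum_iz_i$ and $\mu_i=\log(z_i/z_d)$, so that $z=\Sigma\lambda(\mu)$. Then
$$\dot\Sigma=\Sigma\,(1-\Sigma\,\lambda'M\lambda),\qquad\dot\mu_i=\Sigma\,\big((M\lambda)_d-(M\lambda)_i\big).$$
As $M$ is positive, $\Sigma$ eventually stays in a compact subset of $(0,\infty)$ that depends only on $M$. Up to a change of time, $\mu$ thus solves (\ref{repl}) for a pair $(C,A)$ which is a linear function of $M$. The system is permanent if and only if some fixed ball contains every solution of (\ref{repl}) from some time on.

The pairs of Theorem \ref{theo:main} are obtained from $M=k\one\one'-\widetilde M$. Here $\widetilde M$ has a null last row, its first $d-1$ rows form the matrix $(A+C\one',\,C)$, and $k$ is an integer such that $M$ is positive for all $\tau\in[0,1]$. We now apply the deterministic part of Lemma \ref{lem:approx}, with the same choices as in the proof of Theorem \ref{theo:fluid}. The conclusions below hold on a neighborhood of the parameters.

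If $p\in E_+$, a solution of norm $n\ge n_0$ reaches a norm at most $5n/8$ within time $nT$. Every solution therefore enters the ball of radius $n_0$, and its later excursions outside this ball last at most $n_0T$. Its speed is bounded, so it then stays in a fixed ball, and (\ref{LV}) is permanent. If $p\in E_-$, a solution starting in $\mathcal D_{n_0}$ satisfies $|\mu_t|\to\infty$, and (\ref{LV}) is not permanent. We conclude as for Corollary \ref{cor:main}.\qed

\begin{thebibliography}{99}
\bibitem[Andrade et~al.(2023)]{AFP} G.~P. Andrade, R.~Frongillo and G.~Piliouras. No-regret learning in games is Turing complete. In \emph{Proc. 24th ACM Conference on Economics and Computation}, 2023.
\bibitem[Asarin and Maler(1998)]{AM} E.~Asarin and O.~Maler. Achilles and the Tortoise climbing up the arithmetical hierarchy. \emph{J. Comput. System Sci.}, 57:389--398, 1998.
\bibitem[Baeumer and Kresin(2026)]{BK} B.~Baeumer and C.~Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.
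\bibitem[Bena\"im and Schreiber(2019)]{BS} M.~Bena\"im and S.~J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. \emph{J. Math. Biol.}, 79:393--431, 2019.
\bibitem[Bernard and El~Kharroubi(1991)]{BE} A.~Bernard and A.~El~Kharroubi. R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$. \emph{Stochastics Stochastics Rep.}, 34:149--167, 1991.
\bibitem[Blondel et~al.(2001)]{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran and J.~N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62:442--462, 2001.
\bibitem[Dai(1995)]{Dai} J.~G. Dai. On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.}, 5:49--77, 1995.
\bibitem[Dupuis and Williams(1994)]{DW} P.~Dupuis and R.~J. Williams. Lyapunov functions for semimartingale reflecting Brownian motions. \emph{Ann. Probab.}, 22:680--702, 1994.
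\bibitem[Franchi and Truquet(2023)]{FT} G.~Franchi and L.~Truquet. Time series models on compact spaces, with an application to dynamic modeling of relative abundance data in Ecology. arXiv:2302.00519, 2023.
\bibitem[Gamarnik(2002)]{Gam} D.~Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. \emph{Math. Oper. Res.}, 27:272--293, 2002.
\bibitem[Gamarnik and Katz(2015)]{GK} D.~Gamarnik and D.~Katz. The stability of the deterministic Skorokhod problem is undecidable. \emph{Queueing Syst.}, 79:221--249, 2015.
\bibitem[Grunwald et~al.(1993)]{GRG} G.~K. Grunwald, A.~E. Raftery and P.~Guttorp. Time series of continuous proportions. \emph{J. Roy. Statist. Soc. B}, 55:103--116, 1993.
\bibitem[Harrison and Reiman(1981)]{HR} J.~M. Harrison and M.~I. Reiman. Reflected Brownian motion on an orthant. \emph{Ann. Probab.}, 9:302--308, 1981.
\bibitem[Hening and Nguyen(2018)]{HN} A.~Hening and D.~H. Nguyen. Coexistence and extinction for stochastic Kolmogorov systems. \emph{Ann. Appl. Probab.}, 28:1893--1942, 2018.
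\bibitem[Hening et~al.(2022)]{HNS} A.~Hening, D.~H. Nguyen and S.~J. Schreiber. A classification of the dynamics of three-dimensional stochastic ecological systems. \emph{Ann. Appl. Probab.}, 32:893--931, 2022.
\bibitem[Hofbauer and Sandholm(2009)]{HSand} J.~Hofbauer and W.~H. Sandholm. Stable games and their dynamics. \emph{J. Econom. Theory}, 144:1665--1693, 2009.
\bibitem[Hofbauer and Schreiber(2022)]{HSch} J.~Hofbauer and S.~J. Schreiber. Permanence via invasion graphs: incorporating community assembly into modern coexistence theory. \emph{J. Math. Biol.}, 85:54, 2022.
\bibitem[Hofbauer and Sigmund(1998)]{HS} J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.
\bibitem[Hofbauer et~al.(2009)]{HSV} J.~Hofbauer, S.~Sorin and Y.~Viossat. Time average replicator and best-reply dynamics. \emph{Math. Oper. Res.}, 34:263--269, 2009.
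\bibitem[Jansen(1987)]{Jansen} W.~Jansen. A permanence theorem for replicator and Lotka--Volterra systems. \emph{J. Math. Biol.}, 25:411--422, 1987.
\bibitem[May and Leonard(1975)]{ML} R.~M. May and W.~J. Leonard. Nonlinear aspects of competition between three species. \emph{SIAM J. Appl. Math.}, 29:243--253, 1975.
\bibitem[Meyn(1995)]{Meyn} S.~P. Meyn. Transience of multiclass queueing networks via fluid limit models. \emph{Ann. Appl. Probab.}, 5:946--957, 1995.
\bibitem[Meyn and Tweedie(2009)]{MT} S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}, second edition. Cambridge University Press, 2009.
\bibitem[Minsky(1967)]{Minsky} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem[Siegelmann and Sontag(1995)]{SS} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50:132--150, 1995.
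\bibitem[Zheng and Chen(2017)]{ZC} T.~Zheng and R.~Chen. Dirichlet ARMA models for compositional time series. \emph{J. Multivariate Anal.}, 158:31--46, 2017.
\end{thebibliography}
\end{document}
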